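# Dirty Models under Adaptive Designs: Regret Adds up to a Constant Factor, without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter of a dirty statistical model is a sum of separately structured components. We show that online learners for the components can be combined, as black boxes, into a learner whose regret is at most a constant times the infimal convolution of their regret bounds. The structures may be nonconvex and may overlap, the covariates may be chosen adaptively, and the constant does not depend on the number of structures. The result holds for convex, Lipschitz, mixable losses when each component satisfies a range condition. For Gaussian log loss no range condition is needed, and minimax regret is subadditive up to the factor $(1+\sqrt5)/2$. The factor $1$, known for fixed designs, fails for adaptive ones. We deduce prediction error bounds for superposition $M$-estimators on adaptively collected data. Our reduction calls the component learners exponentially often, which we show is unavoidable for black-box reductions.

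## 1 Introduction

High-dimensional estimation relies on structure, such as sparsity, low rank or smoothness, and many signals are sums of several structured parts. Yang and Ravikumar [17] asked for one theory of these "dirty" models, covering any number of structures, of any type, in any statistical model. They penalize by an infimal convolution of regularizers, and bound the error under a *structural incoherence* condition that limits how the components interact. Other general analyses assume that the structures are geometrically separated [6] or randomly oriented [10].

Such conditions are demanding. For instance, condition (10) of [17] asks that four products of projections have norm at most $1/400$, although they sum to the identity. Moreover, when covariates depend on earlier responses, as in time series, control and bandits, nothing keeps the structures apart. Some separation is needed to recover the individual components. It is less clear that any is needed to predict with their sum.

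Two earlier results come closest. For Gaussian log loss and a *fixed design*, Mourtada [11, Theorem 5.2] proved that minimax regret is subadditive over sums of arbitrary sets. For *linear losses*, Cutkosky [3] showed that adding the iterates of online learners adds their regret bounds. The latter argument does not preserve the fast rates that come from curvature. If the components have errors $e_\alpha$, their learners need curvature of size $\sum_\alpha e_\alpha^2$, while the loss supplies only $(\sum_\alpha e_\alpha)^2$. Incoherence is essentially the assumption that these two are comparable.

One can also add the chaining bounds of [12, 5] component by component. This gives the right rate when chaining is tight, which is known up to logarithmic factors under entropy growth conditions. It does not compare the regrets themselves for general classes.

This leaves the following question: *do the guarantees for clean models always combine into a guarantee for the dirty model, whatever the design?* We answer it for sequential prediction.

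- For convex, Lipschitz, mixable losses and components of bounded range, achievable regret bounds are closed under infimal convolution up to an explicit constant (Theorem 1). Smooth nonlinear combinations are covered too.
- For Gaussian log loss and arbitrary classes, the minimax regret of a sum is at most $1.62$ times the sum of the minimax regrets (Theorem 2). The exact inequality of [11] fails already with two adaptive rounds (Proposition 1).
- In both settings, a superposition likelihood estimator penalized by the clean regret bounds has prediction error controlled by their sum (Theorem 3).

The main idea is to train each clean learner on random labels, centered at its own prediction and shifted by the gradient of the true loss, and then to take a Bayesian mixture over these labels. The information cost of steering the labels toward a comparator is paid for by the clean learner's own curvature term. Only a linear term remains, and linear terms add.

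Running a learner on hypothetical labels goes back at least to Ben-David, Pál and Shalev-Shwartz [2], and the mixture is Vovk's [15]. A split into an information cost and a linear cost appears in the chaining forecaster of [5] and in the fixed-design characterization of [11]. Here we extract such a split from an arbitrary learner.

## 2 Problem Setup

There are $n$ rounds. In round $t$ a covariate $x_t$ is chosen from a nonempty set $\mathcal X_t$, the learner predicts, and a response $y_t$ is revealed. Both $x_t$ and $y_t$ may depend on the past in any way. A fixed design is the case where each $\mathcal X_t$ is a single point. Write $\mathcal X=\bigcup_t\mathcal X_t$.

Let $\mathcal F$ be a nonempty class of functions on $\mathcal X$. A deterministic learner has *regret bound* $\mathcal R:\mathcal F\to\mathbb R$ if, on every sequence, its total loss exceeds that of each $f\in\mathcal F$ by at most $\mathcal R(f)$. The *minimax regret* $\mathsf V(\mathcal F)$ is the infimum of the achievable constant bounds. We use three standard games.

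**I.** *Square loss* ($\mathsf V_{\rm sq}$). The prediction is $u\in\mathbb R$, the response is $y=\pm1$, and the loss is $u^2/2-yu$.

**II.** *Logistic loss* ($\mathsf V_{\rm log}$). The same, with loss $\log(2\cosh u)-yu$.

**III.** *Gaussian log loss* ($\mathsf V_{\rm G}$). Functions and responses take values in $\mathbb R^d$. The learner announces a finite-valued probability density $q_t$ and loses $-\log q_t(y_t)$. A function $f$ loses $-\log\varphi(y_t-f(x_t))$, where $\varphi$ is the standard normal density.

Given $m$ classes $\mathcal F_\alpha$, the dirty model is $\sum_\alpha\mathcal F_\alpha=\{\sum_\alpha f_\alpha:f_\alpha\in\mathcal F_\alpha\}$. The infimal convolution of bounds $\mathcal R_\alpha$ is

$$\mathcal R(f)=\inf\Big\{\sum_\alpha\mathcal R_\alpha(f_\alpha):\ \sum_\alpha f_\alpha=f\Big\}.\tag{1}$$

For a cumulative loss $\mathcal L$, the superposition estimator of [17] takes the form

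$$\min_{f_\alpha\in\mathcal F_\alpha}\ \mathcal L\Big(\sum_\alpha f_\alpha\Big)+\lambda\sum_\alpha\mathcal R_\alpha(f_\alpha).\tag{2}$$

## 3 Regret Bounds for General Losses

We state the main theorem for abstract parameters. Structure $\alpha$ is a subset $\Theta_\alpha$ of a set $\Omega_\alpha$. In round $t$ it is observed through a *measurement* $g:\Omega_\alpha\to\mathbb R$ from a family $\mathcal G_{\alpha,t}$. In regression, $\Omega_\alpha$ consists of functions and $g(f)=f(x)$ with $x\in\mathcal X_t$. Predicting after seeing $x_t$ is then the same as announcing a function beforehand.

Fix a convex $A:\mathbb R\to\mathbb R$ with $1$-Lipschitz derivative, such as $u^2/2$ or $\log(2\cosh u)$. For $\sigma=\pm1$ put

$$\Delta(u,v,\sigma)=A(u)-A(v)-\sigma(u-v),\qquad D(u,v)=A(u)-A(v)-A'(v)(u-v).$$

Thus $\Delta$ is the one-round regret of $u$ against $v$ under the loss $A(u)-\sigma u$. The first two conditions concern one structure at a time.

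**(C1) (Clean learners)** For each $\alpha$, a rule maps $(g_s,\sigma_s)_{s<t}$ to $p_t\in\Omega_\alpha$ so that, for all measurements $g_t\in\mathcal G_{\alpha,t}$, all signs and all $\theta\in\Theta_\alpha$,
$$\sum_{t=1}^n\Delta\big(g_t(p_t),g_t(\theta),\sigma_t\big)\le\mathcal R_\alpha(\theta).$$

**(C2) (Range)** For some $\gamma\in(0,1]$, we have $|A'(g(\theta))|\le1-\gamma$ for all $\alpha$, $t$, $\theta\in\Theta_\alpha$ and $g\in\mathcal G_{\alpha,t}$.

The third concerns the losses $\ell_t:\prod_\alpha\Omega_\alpha\to\mathbb R$ of the dirty problem, with known constants $L,\beta\ge0$.

**(C3) (First-order bound)** For every $p\in\prod_\alpha\Omega_\alpha$ there are $g_\alpha\in\mathcal G_{\alpha,t}$ and $z_\alpha\in[-L,L]$ such that, for all $\theta\in\prod_\alpha\Theta_\alpha$,
$$\ell_t(p)-\ell_t(\theta)\le\sum_\alpha\Big[z_\alpha\big(g_\alpha(p_\alpha)-g_\alpha(\theta_\alpha)\big)+\beta D\big(g_\alpha(p_\alpha),g_\alpha(\theta_\alpha)\big)\Big].$$

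Every convex $L$-Lipschitz function of $\sum_\alpha f_\alpha(x_t)$ satisfies (C3) with $\beta=0$. So does a convex function of $\sum_\alpha\theta_\alpha$ on a vector space of any dimension, provided it has at each point a subgradient $zg$ with $|z|\le L$ and $g$ a linear measurement allowed for every $\alpha$.

**Theorem 1.** *Suppose (C1) and (C2) hold. Let $\eta>0$ and*
$$K=\beta+\frac{L+1/\eta}{\gamma}.$$
*There is a strategy that uses $\ell_1,\dots,\ell_{t-1}$ and calls to the clean learners to choose a finitely supported distribution $\mu_t$ on $\prod_\alpha\Omega_\alpha$, with the following property. For all losses satisfying (C3) and all $\theta\in\prod_\alpha\Theta_\alpha$,*
$$\sum_{t=1}^n-\frac1\eta\log\mathbb E_{p\sim\mu_t}e^{-\eta\ell_t(p)}\ \le\ \sum_{t=1}^n\ell_t(\theta)+K\sum_\alpha\mathcal R_\alpha(\theta_\alpha).\tag{3}$$

**Remarks: (R1)** For a negative log-likelihood and $\eta=1$, the left side of (3) is the log loss of the mixture forecast. More generally, a loss is $\eta$-*mixable* if some single prediction always does as well as the corresponding term on the left. For mixable losses that depend only on the sum of the components, (3) therefore gives $K$ times the infimal convolution (1) as a regret bound.

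**(R2)** No condition relates different structures, and we assume neither decomposability nor restricted strong convexity. The constant $K$ involves neither $m$, $n$ nor a dimension.

Taking the clean and dirty losses to be the same compares minimax regrets directly.

**Corollary 1.** *For square or logistic loss, suppose $|A'(f(x))|\le1-\gamma$ for all $x$ and all $f$ in each $\mathcal F_\alpha$. Then*
$$\mathsf V\Big(\sum_\alpha\mathcal F_\alpha\Big)\le\frac3\gamma\sum_\alpha\mathsf V(\mathcal F_\alpha).$$

Only the components are restricted in range; their sum may be of order $m$. The components also need not enter through a sum.

**Corollary 2.** *Let $e^{-\ell(u,\cdot)}$, $u\in[-1,1]^m$, be probability densities, with $\ell$ twice continuously differentiable in $u$, $|\partial_\alpha\ell|\le L$ and $\nabla_u^2\ell\succeq-\beta I$. Suppose the functions in each $\mathcal F_\alpha$ take values in $[-\frac12,\frac12]$. Then the model $u=(f_1(x),\dots,f_m(x))$ has minimax log-loss regret at most*
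$$(\beta+2L+2)\sum_\alpha\mathsf V_{\rm sq}(\mathcal F_\alpha).$$

For example, logistic regression on the bilinear predictor $f_1f_2+f_3f_4+\cdots$ has $L=\beta=2$. The factor is then $8$ for any number of terms.

## 4 Regret Bounds for Gaussian Regression

Under Gaussian log loss the range condition disappears. Let $\tau=(1+\sqrt5)/2$.

**Theorem 2.** *For arbitrary nonempty classes $\mathcal F_1,\dots,\mathcal F_m$ of functions $\mathcal X\to\mathbb R^d$,*
$$\mathsf V_{\rm G}\Big(\sum_\alpha\mathcal F_\alpha\Big)\le\tau\sum_\alpha\mathsf V_{\rm G}(\mathcal F_\alpha).\tag{4}$$
*More generally, suppose each $\mathcal F_\alpha$ has a learner with regret bound $\mathcal R_\alpha$, and $\sup_{f\in\mathcal F_\alpha}\|f(x)\|<\infty$ for each $x$. Then for every $\varepsilon>0$ one learner has regret at most $\tau\sum_\alpha\mathcal R_\alpha(f_\alpha)+\varepsilon$ against every sum $\sum_\alpha f_\alpha$.*

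The linear growth in $m$ is necessary. For mutually orthogonal classes on a fixed design, Shtarkov's integral [14] factorizes and the regrets add exactly. Three other features of our theorems are also necessary.

**Proposition 1.**

*(a) For $\gamma\le\frac12$ and square loss, the factor in Corollary 1 cannot be smaller than $1/(4\gamma)$.*

*(b) With $n=2$ and $d=1$, there are finite classes such that $\mathsf V_{\rm G}(\mathcal F_1+\mathcal F_2)>\mathsf V_{\rm G}(\mathcal F_1)+\mathsf V_{\rm G}(\mathcal F_2)$.*

*(c) Let $r>0$. Consider a possibly randomized square-loss strategy that accesses two classes only through at most $N$ calls to their learners, each on a history of its choice. There are classes with $\gamma=\frac12$, learners with regret at most $r+1$, and a response distribution on which its expected regret is at least $n(\frac1{128}-2Ne^{-r/4})$.*

So the best constant in (4) lies in $(1,\tau]$. We have not determined it.

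## 5 Convergence Rates for Superposition $M$-estimators

We now return to (2). Here the combined learner appears only in the proof and is never run. If the classes, the loss and the $\mathcal R_\alpha$ are convex, then (2) is a convex program.

To avoid measurability questions, let $\mathcal X$ be countable. Let $e^{-\ell(u,\cdot)}$ be a probability density for every $u$, with $\ell$ convex in $u$. Each $x_t$ may depend on the past and on external randomness. Given the past and $x_t$, the response has density $e^{-\ell(f^*(x_t),\cdot)}$, for a fixed function $f^*$. Put

$$\mathcal L(f)=\sum_{t=1}^n\ell(f(x_t),y_t),\qquad J(f)=\mathcal L(f)+\mathcal L(f^*)-2\mathcal L\Big(\frac{f+f^*}2\Big).$$

In the Gaussian model, $J(f)=\frac14\sum_t\|f(x_t)-f^*(x_t)\|^2$. In the logistic model, $J(f)$ dominates the sum of the squared Hellinger distances at the design points.

**Theorem 3.** *Suppose that one of the following holds.*

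*(a) The loss is $L$-Lipschitz in $u\in\mathbb R$, the classes $\mathcal F_\alpha$ satisfy (C1) and (C2), and $\lambda=(L+2)/\gamma$.*

*(b) The loss is $\ell(u,y)=-\log\varphi(y-u)$, the pairs $(\mathcal F_\alpha,\mathcal R_\alpha)$ are as in the second part of Theorem 2, and $\lambda=2\tau$.*

*Let $\widehat f$ be the sum of the components of a measurable minimizer of (2). With probability at least $1-\delta$,*
$$J(\widehat f)\le\inf_{(f_\alpha)}\Big\{\mathcal L\Big(\sum_\alpha f_\alpha\Big)-\mathcal L(f^*)+\lambda\sum_\alpha\mathcal R_\alpha(f_\alpha)\Big\}+2\log\frac1\delta.$$
*In particular, if $f^*=\sum_\alpha f^*_\alpha$ with $f_\alpha^*\in\mathcal F_\alpha$, then $J(\widehat f)\le\lambda\sum_\alpha\mathcal R_\alpha(f_\alpha^*)+2\log(1/\delta)$.*

Each penalty can thus be calibrated on its own clean problem. This also lets us select a few structures from a long list.

**Corollary 3.** *In the Gaussian model, let the classes $\mathcal F_\alpha$ be arbitrary with $\mathsf V_{\rm G}(\mathcal F_\alpha)<\infty$, and put $c_\alpha=\mathsf V_{\rm G}(\mathcal F_\alpha)+1+\log(m+1)$. Solve (2) over the classes $\mathcal F_\alpha\cup\{0\}$, with $\lambda=2\tau$ and penalties $c_\alpha\mathbf 1\{f_\alpha\ne0\}$. If $f^*\in\sum_{\alpha\in S}\mathcal F_\alpha$ for an unknown set $S$, then with probability at least $1-\delta$,*
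$$\frac1n\sum_{t=1}^n\|\widehat f(x_t)-f^*(x_t)\|^2\le\frac{13}n\Big(1+\log\frac1\delta+\sum_{\alpha\in S}c_\alpha\Big).$$

**Remarks.** Consider linear regression in $\mathbb R^p$ with $\|x_t\|_\infty\le1$ and components of Euclidean norm at most $1$. A Gaussian prior on $k$ given coordinates has regret at most $\frac12+\frac k2\log(1+n)$ [7]. Mixing over supports gives $\mathsf V_{\rm G}=O(s\log(np))$ for $s$-sparse vectors, and $O(s_g(k\log n+\log q))$ for $s_g$ active groups out of $q$ groups of size $k$. Corollary 3 then gives the sparse plus group-sparse rate of [17], in prediction norm and up to a logarithm, for any adaptive design.

That example can also be handled by hand. The point of Corollary 3 is that any further structure may be added at the price of its own regret, with nothing else known about it. Our bounds do not concern recovery of the components, and they do not assert sparse fast rates for norm penalties.

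## Appendix A: Proofs of Theorem 1 and Corollaries 1 and 2

Put $K_0=(L+1/\eta)/\gamma$, so that $K=\beta+K_0$. Let $w(u)$ be $A'(u)$ clipped to $[-1+\gamma,1-\gamma]$.

**Lemma 1.** *Let $u\in\mathbb R$ and $|z|\le L$, and let $\sigma$ be a random sign with mean $w(u)-z/K$. If $|A'(v)|\le1-\gamma$, then*
$$\log\mathbb E\,e^{\eta K\Delta(u,v,\sigma)}\ge\eta\big[z(u-v)+\beta D(u,v)\big].$$

*Proof.* Let $\pi$ be the law of $\sigma$, and let $\rho$ be the law of a sign with mean $A'(v)-z/K$. Both means lie in $[-\xi,\xi]$, where
$$\xi=1-\gamma+\frac L{K_0}=1-\frac1{\eta K_0}\in[0,1).$$
The negative entropy of a sign with mean $s$ has second derivative $1/(1-s^2)$. On $[-\xi,\xi]$ this is at most $1/(1-\xi)=\eta K_0$. By Taylor's formula,
$$\mathrm{KL}(\rho\|\pi)\le\frac{\eta K_0}2\big(A'(v)-w(u)\big)^2\le\frac{\eta K_0}2\big(A'(v)-A'(u)\big)^2\le\eta K_0D(u,v).$$
The last step is the standard inequality for a convex function with $1$-Lipschitz derivative.

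Also, $\mathbb E_\rho\Delta=D(u,v)+z(u-v)/K$. The claim follows from Jensen's inequality in the form $\log\mathbb E_\pi e^{\eta K\Delta}\ge\eta K\,\mathbb E_\rho\Delta-\mathrm{KL}(\rho\|\pi)$. ∎

**Proof of Theorem 1.** Fix a selection of the pairs $(g_\alpha,z_\alpha)$ in (C3), depending only on $t$, $\ell_t$ and $p$. Given the losses, define a random run of the clean learners. In round $t$:

1. The learners output $p_t=(p_{\alpha,t})_\alpha$.
2. Condition (C3), applied to $\ell_t$ at $p_t$, gives pairs $(g_{\alpha,t},z_{\alpha,t})$.
3. Signs $\sigma_{\alpha,t}$ are drawn, independently given the past, with means $w(g_{\alpha,t}(p_{\alpha,t}))-z_{\alpha,t}/K$.
4. Learner $\alpha$ receives $(g_{\alpha,t},\sigma_{\alpha,t})$.

The run involves no comparator. The law of $(p_1,\dots,p_t)$ has finite support and depends only on $\ell_1,\dots,\ell_{t-1}$. Reweight it by $\exp(-\eta\sum_{s<t}\ell_s(p_s))$, normalize, and let $\mu_t$ be the resulting law of $p_t$. The left side of (3) then telescopes to
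$$-\frac1\eta\log\mathbb E\exp\Big(-\eta\sum_{t=1}^n\ell_t(p_t)\Big).\tag{5}$$

Now fix $\theta$. Write $\Delta_{\alpha,t}=\Delta(g_{\alpha,t}(p_{\alpha,t}),g_{\alpha,t}(\theta_\alpha),\sigma_{\alpha,t})$ and
$$Z_t=\exp\Big(\eta\sum_{s\le t}\Big[\ell_s(\theta)-\ell_s(p_s)+K\sum_\alpha\Delta_{\alpha,s}\Big]\Big).$$
Conditional independence, Lemma 1 and (C3) give $\mathbb E[Z_t\mid\text{past}]\ge Z_{t-1}$. Hence $\mathbb EZ_n\ge1$.

By (C1), $\sum_t\Delta_{\alpha,t}\le\mathcal R_\alpha(\theta_\alpha)$ on every realization. Therefore
$$1\le\exp\Big(\eta\sum_t\ell_t(\theta)+\eta K\sum_\alpha\mathcal R_\alpha(\theta_\alpha)\Big)\ \mathbb E\exp\Big(-\eta\sum_t\ell_t(p_t)\Big).$$
Together with (5), this is (3). ∎

**Proof of Corollary 1.** Use clean learners that are arbitrarily close to minimax. Logistic loss is a convex, $2$-Lipschitz negative log-likelihood, and a finite mixture of its forecasts is again of the same form. Theorem 1 with $L=2$, $\eta=1$ and $\beta=0$ gives $K=3/\gamma$.

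For square loss, apply the theorem with the same constants to $\widetilde A(u)-yu$, where $\widetilde A(u)=u^2/2$ on $[-1,1]$ and $\widetilde A(u)=|u|-\frac12$ outside. This loss is convex and $2$-Lipschitz. It is at most the square loss of $u$, and at least the square loss of $u$ clipped to $[-1,1]$. Finally, $(u-y)^2/2$ is $1$-mixable on $[-1,1]$ [16]. ∎

**Proof of Corollary 2.** Clipping to $[-1,1]$ does not increase square loss, so we may take $\Omega_\alpha$ to be the $[-1,1]$-valued functions. With $A(u)=u^2/2$, Taylor's formula gives (C3) with $z_\alpha=\partial_\alpha\ell$. Apply Theorem 1 with $\gamma=\frac12$ and $\eta=1$. ∎

## Appendix B: Proof of Theorem 2

Write $E_\theta(w)=\varphi(w-\theta)/\varphi(w)$. The first lemma is the Gaussian counterpart of Lemma 1. It represents a density by its Föllmer drift [4, 8].

**Lemma 2.** *Let $h_1,\dots,h_m$ be positive functions on $\mathbb R^d$, with $\log h_\alpha$ being $M$-Lipschitz and $\int h_\alpha\varphi=1$. There is a probability density $k(y,w)$ on $\mathbb R^d\times(\mathbb R^d)^m$ such that, for all $y$ outside one null set and all $\|\theta_\alpha\|\le M$,*
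$$\int k(y,w)\prod_\alpha\Big(\frac{E_{\theta_\alpha}(w_\alpha)}{h_\alpha(w_\alpha)}\Big)^{\tau}dw\ \ge\ \varphi\Big(y-\sum_\alpha\theta_\alpha\Big).\tag{6}$$

*Proof.* Put $a=1/\tau$, so that $a^2+a=1$. Let $Y,B_1,\dots,B_m$ be independent standard Brownian motions in $\mathbb R^d$ on $[0,1]$. Then each $W_\alpha=aY+\sqrt aB_\alpha$ is a standard Brownian motion. Write $\mathcal E$ for the stochastic exponential at time $1$.

Let $H_\alpha(s,\cdot)$ be the convolution of $h_\alpha$ with $N(0,(1-s)I)$, and put $p_\alpha(s)=\nabla\log H_\alpha(s,W_\alpha(s))$. Since $\log H_\alpha(s,\cdot)$ is $M$-Lipschitz, $\|p_\alpha\|\le M$. Itô's formula gives $h_\alpha(W_\alpha(1))=\mathcal E(\int p_\alpha\cdot dW_\alpha)$. Hence
$$\Gamma_\alpha:=\log\frac{E_{\theta_\alpha}(W_\alpha(1))}{h_\alpha(W_\alpha(1))}=\int(\theta_\alpha-p_\alpha)\cdot dW_\alpha-\frac12\int\big(\|\theta_\alpha\|^2-\|p_\alpha\|^2\big)ds.$$

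Put $P=\sum_\alpha p_\alpha$ and $\theta=\sum_\alpha\theta_\alpha$, and define
$$Z=\mathcal E\Big(\int P\cdot dY+\sum_\alpha\int\frac{p_\alpha-aP}{\sqrt a}\cdot dB_\alpha\Big),\qquad Z'=\mathcal E\Big(\int\theta\cdot dY+\sum_\alpha\int\frac{\theta_\alpha-aP}{\sqrt a}\cdot dB_\alpha\Big).$$
The integrands are bounded, so both variables have mean $1$ and moments of all orders. Note that $Z$ does not involve the $\theta_\alpha$.

The stochastic integrals in $\log(Z'/Z)$ add up to
$$\sum_\alpha\int(\theta_\alpha-p_\alpha)\cdot\Big(dY+\frac{dB_\alpha}{\sqrt a}\Big)=\frac1a\sum_\alpha\int(\theta_\alpha-p_\alpha)\cdot dW_\alpha.$$
The integrand of its $ds$ part is
$$-\frac{\|\theta\|^2-\|P\|^2}2+P\cdot(\theta-P)-\frac1{2a}\sum_\alpha\big(\|\theta_\alpha\|^2-\|p_\alpha\|^2\big).$$
The first two terms sum to $-\frac12\|\theta-P\|^2$. Thus
$$\log\frac{Z'}Z=\tau\sum_\alpha\Gamma_\alpha-\frac12\int\|\theta-P\|^2ds,\qquad\text{so}\qquad Z\,e^{\tau\sum_\alpha\Gamma_\alpha}\ge Z'.\tag{7}$$

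The vector $(Y(1),W_1(1),\dots,W_m(1))$ is a nondegenerate Gaussian. Let $k$ be its density after reweighting by $Z$. After reweighting by $Z'$, Girsanov's theorem gives $Y(1)\sim N(\theta,I)$. Integrating (7) over events determined by $Y(1)$ proves (6) for each fixed $(\theta_\alpha)$ and almost every $y$.

By Cauchy–Schwarz, $k$ has all exponential moments. So for almost every $y$, dominated convergence shows that the left side of (6) is continuous in $(\theta_\alpha)$. A countable dense set of tuples then gives a single null set. ∎

The second lemma brings an arbitrary forecast into the required form.

**Lemma 3.** *Let $q$ be a finite-valued density with $\inf_y e^{M\|y\|}q(y)/\varphi(y)>0$, and let $\varepsilon'>0$. There are a function $h$ as in Lemma 2 and a Borel map $\pi:\mathbb R^d\to\mathbb R^d$ with countable range such that*
$$\frac{E_\theta(w)}{h(w)}\le e^{\varepsilon'}\frac{\varphi(\pi(w)-\theta)}{q(\pi(w))}\qquad\text{for all $w$ and all }\|\theta\|\le M.$$

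*Proof.* Let $h_0(w)=\inf_ye^{M\|w-y\|}q(y)/\varphi(y)$. This function is positive, its logarithm is $M$-Lipschitz, and $h_0\varphi\le q$. Put $h=h_0/\int h_0\varphi$, so that $h\ge h_0$.

Partition $\mathbb R^d$ into sufficiently small congruent cubes. On each cube, let $\pi$ be a fixed near-minimizer $y$ for its center. Then, throughout the cube,
$$e^{M\|w-y\|}q(y)/\varphi(y)\le e^{\varepsilon'}h_0(w).$$
Combine this with $E_\theta(w)\le e^{M\|w-y\|}E_\theta(y)$. ∎

**Proof of Theorem 2.** We prove the second assertion first. In each round, let $M$ bound $\|f(x_t)\|$ over all the classes.

*Lemma 3 applies to every clean forecast.* Against a fixed $f$, every round admits a response with nonnegative regret, since both densities integrate to $1$. So after any history, the regret bound forces the next forecast $q$ to satisfy $\sup_y\varphi(y-f(x_t))/q(y)<\infty$. Since $E_{f(x_t)}(y)\ge e^{-M\|y\|-M^2/2}$, this gives the hypothesis of Lemma 3. We use that lemma with $\varepsilon'=\varepsilon/(\tau mn)$.

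*The invariant.* The clean learners receive the true covariates and synthetic responses. A *state* $\omega$ lists the synthetic responses so far. For $f=(f_\alpha)$, let $S_t(\omega,f)$ be the sum of the clean learners' regrets in that state. We maintain a finite measure $\nu_t$ on a countable set of states, starting from unit mass on the empty history, such that
$$\sum_\omega\nu_t(\omega)\,e^{\tau S_t(\omega,f)}\ge e^{-t\varepsilon/n}\prod_{s\le t}\varphi\Big(y_s-\sum_\alpha f_\alpha(x_s)\Big)\qquad\text{for all }f.\tag{8}$$

*The update.* Given $x_t$ and a state $\omega$, apply Lemma 3 to each clean forecast, and then Lemma 2. This gives maps $\pi_{\omega,\alpha}$ and a density $k_\omega$. Extend $\omega$ by the responses $(\pi_{\omega,\alpha}(w_\alpha))_\alpha$. Define $\nu_t$ as the image of the measure $\nu_{t-1}(\omega)k_\omega(y_t,w)\,dw$ under this extension. The total masses satisfy
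$$\int|\nu_t|\,dy_t=|\nu_{t-1}|.$$
There are countably many states. So for $y_t$ outside a Borel null set, $\nu_t$ is finite and the two lemmas carry (8) from $t-1$ to $t$.

On that null set, replace $\nu_t$ by a large point mass at one fixed state. This also gives (8): in a fixed state $S_t$ is bounded below uniformly in $f$, and the right side of (8) is at most $1$.

*The forecast.* Announce the density $q_t(y_t)=|\nu_t|/|\nu_{t-1}|$. For fixed covariates it is jointly Borel in the responses, and $\prod_tq_t(y_t)=|\nu_n|$. Since $S_n(\omega,f)\le\sum_\alpha\mathcal R_\alpha(f_\alpha)$ in every state, (8) gives the stated regret bound.

*Deduction of (4).* It remains to check that a class of finite minimax regret is bounded at each $x\in\mathcal X_t$. We use induction on $t$. Fix an earlier history. Its regret is bounded below uniformly in $f$, by the induction hypothesis, and later regrets can be made nonnegative. Hence $\sup_f\varphi(y-f(x))\le Cq_t(y)$ for a constant $C$. The left side is integrable only if the values $f(x)$ are bounded. Now apply the second assertion to nearly minimax learners. ∎

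## Appendix C: Proof of Proposition 1

**(a)** Take $\mathcal X_t=\{t\}$. Let $\mathcal F_1$ consist of all functions with values in $\{1-2\gamma,1-\gamma\}$, and let $\mathcal F_2$ contain only the constant $2\gamma-1$. Always predicting $1-2\gamma$ shows that $\mathsf V_{\rm sq}(\mathcal F_1)\le\frac32\gamma^2n$. Also $\mathsf V_{\rm sq}(\mathcal F_2)=0$.

The sum consists of all $\{0,\gamma\}$-valued functions. On uniformly random responses, every learner has nonnegative expected loss. The best comparator has expected loss $-n(\gamma-\gamma^2/2)/2\le-\frac38\gamma n$. The ratio is therefore at least $1/(4\gamma)$.

**(b)** Take $\mathcal X_1=\{0\}$ and $\mathcal X_2=\{+,-\}$. Applying Shtarkov's formula backward, as in [9], gives for a finite class
$$e^{\mathsf V_{\rm G}(\mathcal F)}=\int\max_{s=\pm}\int\max_{f\in\mathcal F}\varphi(y-f(0))\,\varphi(y'-f(s))\,dy'\,dy.$$

Let $\mathcal F_1$ consist of the zero function and the indicator of the covariate $0$. Then $e^{\mathsf V_{\rm G}(\mathcal F_1)}=\int\Psi$, where $\Psi(y)=\max\{\varphi(y),\varphi(y-1)\}$.

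Let $\mathcal F_2=\{f_1,\dots,f_{8N}\}$, with the indices split into halves $J_+$ and $J_-$:

- In $J_+$, the value $f_j(0)$ is $0$ for $N$ indices and $2h$ for $3N$ indices.
- In $J_-$, it is $h$ for $3N$ indices and $3h$ for $N$ indices.
- For $s=\pm$, the value $f_j(s)$ is $\Lambda j$ if $j\in J_s$, and $0$ otherwise.

Writing $\nabla_h^3$ for the third difference with step $h$, define
$$I(\psi)=\int\max\big\{\psi(y)+3\psi(y-2h),\ 3\psi(y-h)+\psi(y-3h)\big\}dy=4\int\psi+\tfrac12\|\nabla_h^3\psi\|_1.$$

For $\mathcal F_2$, the inner integral in Shtarkov's formula is at most $\sum_{j\in J_s}\varphi(y-f_j(0))+\max_j\varphi(y-f_j(0))$. For $\mathcal F_1+\mathcal F_2$, restrict it to the disjoint intervals $|y'-\Lambda j|<\Lambda/2$ with $j\in J_s$. We obtain
$$e^{\mathsf V_{\rm G}(\mathcal F_2)}\le NI(\varphi)+4,\qquad e^{\mathsf V_{\rm G}(\mathcal F_1+\mathcal F_2)}\ge NI(\Psi)\int_{-\Lambda/2}^{\Lambda/2}\varphi.$$

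Smoothness gives $I(\varphi)=4+O(h^3)$. Near $y=\frac12$, the function $\Psi$ is a positive multiple of $|y-\frac12|$ plus a function with Lipschitz derivative. On $[\frac12,\frac12+3h]$, the third difference of the first part has $L^1$ norm $ch^2$ with $c>0$. That of the second part has norm $O(h^3)$. Hence $I(\Psi)>I(\varphi)\int\Psi$ for small $h$. Fix such an $h$, and take $N$ and $\Lambda$ large.

**(c)** Take $\mathcal X_t=\{t\}$ and draw $b\in\{\pm1\}^n$ uniformly. Let $\mathcal F_1=\{b/2\}$ and $\mathcal F_2=\{-3b/8\}$. The learner for $\{cb\}$ outputs $0$ until its regret $\sum_s(c\sigma_sb_s-c^2/2)$ exceeds $r$, and outputs $cb$ from then on. Its regret is at most $r+1$.

Given $b$, draw independent responses $y_t$ with mean $b_t/8$. The comparator $b/8$ has expected loss $-n/128$. The $y_t$ are marginally independent and uniform. Given $y$, the $b_t$ are independent with mean $y_t/8$.

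Consider the simulated run in which every call is answered by $0$. Its expected loss is nonnegative, and its calls depend only on $y$ and the strategy's randomness. Condition on these. For any sign $\sigma_s$ and $|c|\in\{\frac38,\frac12\}$, Hoeffding's lemma gives
$$\log\mathbb E\exp\Big(\frac{c\sigma_sb_s-c^2/2}4\Big)\le\frac{|c|}{32}-\frac{c^2}8+\frac{c^2}{32}\le0.$$
By Ville's inequality, each call has a nonzero true answer with probability at most $e^{-r/4}$. The true and simulated runs therefore differ with probability at most $Ne^{-r/4}$.

We may clip predictions to $[-1,1]$, after which each loss lies in $[-\frac12,\frac32]$. So the true expected loss is at least $-2nNe^{-r/4}$. The claim holds on average over $b$, and hence for some $b$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 3

We turn a regret bound into a deviation bound, in the tradition of [1, 13]. For $f=\sum_\alpha f_\alpha$, write $\bar f=(f+f^*)/2$. Fix $\varepsilon>0$. We first find a measurable forecaster, which may depend on $f^*$, such that
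$$Q:=\prod_tq_t(y_t)\ge\exp\Big(-\mathcal L(\bar f)-\frac\lambda2\sum_\alpha\mathcal R_\alpha(f_\alpha)-\varepsilon\Big)\qquad\text{for all }(f_\alpha).\tag{9}$$

In case (a), apply Theorem 1 with $\eta=1$ to the losses $\ell(\bar f(x_t),y_t)$, using right derivatives as subgradients. These losses are convex and $L/2$-Lipschitz in $f(x_t)$, so $K=\lambda/2$.

In case (b), let $Q_t^0$ be the product of the first $t$ forecasts from Theorem 2, and let $\psi$ be the density of $N(0,\frac34I)$. Put
$$Q_t(y_{1:t})=\int Q_t^0(y'_{1:t})\prod_{s\le t}\psi\Big(y_s-\frac{y_s'+f^*(x_s)}2\Big)dy'_{1:t}.$$
For every $x_t$ we have $\int Q_t\,dy_t=Q_{t-1}$, so this defines a forecaster. The kernel maps $N(f(x_s),I)$ to $N(\bar f(x_s),I)$. Theorem 2 therefore gives (9).

In both cases, successive conditioning gives $\mathbb E[Qe^{\mathcal L(f^*)}]=1$. By Markov's inequality and (9), with probability at least $1-\delta$, all tuples satisfy
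$$\mathcal L(f^*)-\mathcal L(\bar f)\le\frac\lambda2\sum_\alpha\mathcal R_\alpha(f_\alpha)+\varepsilon+\log\frac1\delta.$$
On this event,
$$J(f)=\mathcal L(f)-\mathcal L(f^*)+2\big[\mathcal L(f^*)-\mathcal L(\bar f)\big]\le\mathcal L(f)-\mathcal L(f^*)+\lambda\sum_\alpha\mathcal R_\alpha(f_\alpha)+2\varepsilon+2\log\frac1\delta.$$
The estimator minimizes the right side and does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ proves Theorem 3. ∎

For Corollary 3, take a forecaster for $\mathcal F_\alpha$ with regret at most $\mathsf V_{\rm G}(\mathcal F_\alpha)+1$. Give it weight $1/(m+1)$ in a mixture with the constant forecast $\varphi$. On $\mathcal F_\alpha\cup\{0\}$, the mixture has regret bound
$$\mathcal R_\alpha(f)=\frac1m+c_\alpha\mathbf 1\{f\ne0\}.$$
These classes are bounded at each covariate, as shown in Appendix B, and the additive constants do not change the minimizers of (2). Apply Theorem 3(b), using $J(f)=\frac14\sum_t\|f(x_t)-f^*(x_t)\|^2$ and $8\tau<13$. ∎
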